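\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\mil}{mil}
\DeclareMathOperator{\ward}{ward}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\var}{var}
\newcommand{\js}[2]{D_{\mathrm{JS}}(#1\parallel #2)}
\newcommand{\gjs}[3]{D_{\mathrm{GJS}}^{#1}(#2\parallel #3)}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}

\title{Subquadratic Greedy Merging under Mutual Information Loss:\\
The Approximation Threshold Is $\ln 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging the two feature values whose union loses the least mutual information
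with a label is the basic step of the agglomerative information bottleneck and
of greedy channel quantization. Exhaustive search for this pair among $n$ values
takes quadratic time. In this paper, we determine the approximation factor at
which quadratic time becomes avoidable. First, for every $c>\ln4\approx1.386$,
we find a $c$-approximate closest pair under \emph{mutual information loss} in
time $n^{1+(\ln4)/c+\epsilon}$, up to factors polynomial in the number of labels
and the bit length of the counts. With the same exponent we compute an entire
merge hierarchy that is $c$-approximate at every loss threshold. No assumption
is made on the joint distribution. Next, we show that every $c<\ln4$ requires
time $n^{2-o(1)}$ under the Strong Exponential Time Hypothesis. Under the same
hypothesis, nearest neighbor search for this loss is hard for \emph{every}
constant factor, and unconditionally the loss has no dimension-free
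locality-sensitive hash family. Our algorithm avoids this obstacle by hashing a
Euclidean lower bound on the loss and showing that an excess of false positives
always exposes another cheap merge.
\end{abstract}

\section{Introduction}

A recurring task in machine learning and information theory is to shrink the
alphabet of a feature $X$ while keeping its information about a label $C$. The
classical method is greedy: merge the two values of $X$ whose union decreases
$I(X;C)$ the least, and repeat. It is known as distributional
clustering~\cite{BM98}, as the agglomerative information bottleneck~\cite{ST99},
and as greedy-merge degrading of a channel~\cite{KT19}. With $n$ feature values,
a direct implementation examines $\binom n2$ pairs before its first merge, which
is prohibitive for large vocabularies.

For Euclidean data, this cost can be reduced by \emph{locality-sensitive
hashing} (LSH)~\cite{IM98,AI06}. LSH finds a $c$-approximate closest pair in
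truly subquadratic time for every $c>1$. It also underlies subquadratic
approximations of Ward's method, average linkage and centroid
linkage~\cite{ACH19,BDF24}.

Chen, Esfandiari, Fu and Mirrokni~\cite{CEFM19} sought the same tool for the
\emph{mutual information loss} (MIL) of a merge. Up to scaling, this loss is a
generalized Jensen-Shannon divergence whose parameter $\lambda$ is the relative
frequency of the two values. They proposed two schemes. The first approximates
the divergence by the squared Hellinger distance. Its distortion grows like
$\ln(1/\lambda)$, which is logarithmic in the size of the dataset when a rare
value meets a frequent one. The second writes the loss as a Kre\u{\i}n kernel
and reduces to inner product search. Its collision probability depends on the
loss divided by the squared norm of the transformed vectors, and this ratio can
be arbitrarily small. To our knowledge, no truly subquadratic algorithm with a
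constant approximation factor was known for an unbounded number of labels, even
for the first merge.

\textbf{Our Contributions.}
We show that such algorithms exist, and we locate the exact factor at which they
begin to exist. Suppose that the joint distribution is given by counts of $N$
samples, with $n$ feature values and $d$ labels.

We first prove that for every $c>\ln4$, a $c$-approximate closest pair can be
found in time $O(d\,n^{1+(\ln4)/c+\epsilon}\log^4N)$. With one more factor of
$d$ we obtain all $n-1$ merges of a $c$-approximate greedy hierarchy, in the
sense of Definition~\ref{def:hierarchy} (Theorem~\ref{thm:upper}). The exponent
tends to $1$ as $c$ grows, and to $2$ as $c$ decreases to $\ln4$.

Next, we prove that the constant $\ln4$ belongs to the problem and not to our
analysis. Under the Orthogonal Vectors Hypothesis, which follows from the Strong
Exponential Time Hypothesis (SETH), no truly subquadratic algorithm achieves any
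$c<\ln4$ (Theorem~\ref{thm:lower}).

Finally, we show that the usual route to such algorithms is closed. Nearest
neighbor search and bichromatic closest pair under MIL are hard for every
constant $c$, and MIL has no dimension-free LSH family, symmetric or asymmetric
(Theorem~\ref{thm:nn}).

The algorithm rests on a one-sided approximation. Ward's cost in the Hilbert
space of the Jensen-Shannon divergence is at most $\ln4$ times the loss, and the
two agree on values of equal frequency. Hashing for Ward's cost therefore finds
every pair of small loss, but it may also return quadratically many pairs of
large loss. We show that a bucket with too many such false positives contains
two values \emph{of nearly equal frequency} that are close to each other. For
those two the approximation is two-sided, so we can merge them instead.

\subsection{Other Related Work}
The Jensen-Shannon divergence is a squared Hilbertian metric~\cite{FT04}, with
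explicit feature maps given in~\cite{VZ12,AKM16,CEFM19}. Abboud, Cohen-Addad and
Houdrouge~\cite{ACH19} speed up Ward's method by keeping one nearest neighbor
structure for each class of cluster sizes, and we borrow this partition by size.
We handle adaptive queries by a union bound over all possible queries, as
in~\cite{BDF24}. The geometric fact behind our charging argument is a two-set
form of Rankin's bound~\cite{Ran55}. Pairs of well-separated sets that are close
to each other were studied in~\cite{DKL19,KM20} in order to reduce bichromatic
to monochromatic closest pair, and the padding by a code in our lower bound
follows that line of work. Hardness of $(1+o(1))$-approximate Euclidean closest
pair is due to~\cite{Rub18,KM20}. Abdullah and Venkatasubramanian~\cite{AV15}
proved cell-probe lower bounds for Bregman near neighbor search and related it
to partial match. Our Theorem~\ref{thm:nn} uses the same kind of asymmetry.
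Optimizing the final partition, as opposed to running the greedy rule, is a
different problem. For it we refer to~\cite{CM08,CL18,BCE19}.

\section{Preliminaries}

\subsection{Locality-Sensitive Hashing}
A distribution over hash functions is $(r_1,r_2,p_1,p_2)$-sensitive for a
distance if pairs at distance at most $r_1$ collide with probability at least
$p_1$, and pairs at distance more than $r_2$ collide with probability at most
$p_2$~\cite{IM98}. In an \emph{asymmetric} family, one draws a pair of functions
and applies one to each argument. We use the Euclidean family of Andoni and
Indyk, after the usual concatenation.

\begin{lemma}[\cite{AI06}]\label{lem:lsh}
Fix $\kappa>1$. For all $r>0$ and all integers $n$ and $m$, there is an
$(r,\kappa r,p_1,1/n)$-sensitive family for the squared Euclidean distance on
$\bR^m$ with $p_1\ge n^{-1/\kappa-o(1)}$. Its functions can be sampled and
evaluated in time $m\,n^{o(1)}$.
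\end{lemma}

We count arithmetic operations and elementary functions of real numbers at unit
cost. Hidden constants may depend on the fixed accuracy parameters.

\subsection{Mutual Information Loss and Generalized Jensen-Shannon Divergence}
A \emph{cluster} is a set of feature values. We represent it by its nonzero
vector $x\in\mathbb{Z}_{\ge0}^d$ of label counts. Its \emph{weight} is
$|x|=\sum_\ell x_\ell$, and its label distribution is $P_x=x/|x|$. The input
consists of $n\ge2$ clusters of total weight $N$. Merging $x$ and $y$ replaces
them by $x+y$.

With $H$ denoting entropy in nats, the generalized Jensen-Shannon divergence is
\[
\gjs{\lambda}{P}{Q}=H(\lambda P+(1-\lambda)Q)-\lambda H(P)-(1-\lambda)H(Q),
\]
and $D_{\mathrm{JS}}$ is the case $\lambda=1/2$. Merging $x$ and $y$ decreases
$I(X;C)$ by $\mil(x,y)/N$, where
\[
\mil(x,y)=(|x|+|y|)\,\gjs{\lambda}{P_x}{P_y},\qquad \lambda=\frac{|x|}{|x|+|y|}.
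\]
We call $\mil(x,y)$ the \emph{loss} of the pair. Expanding the entropies gives
the Kre\u{\i}n decomposition of~\cite{CEFM19},
\begin{equation}\label{eq:krein}
\mil(x,y)=k(|x|,|y|)-\sum_{\ell=1}^d k(x_\ell,y_\ell),\qquad
k(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b.
\end{equation}

\subsection{Closest Pair and Greedy Hierarchy}
A \emph{$c$-approximate closest pair} is a pair of distinct input clusters whose
loss is at most $c$ times the minimum. In the \emph{bichromatic} version, the
input is split into two sets and only pairs with one cluster from each set are
considered.

For any threshold $\theta$, the exact greedy algorithm makes merges of loss at
most $\theta$ until no such merge is left. We relax this property by a factor
$c$, at all thresholds simultaneously.

\begin{definition}\label{def:hierarchy}
A sequence of $n-1$ merges is a \emph{$c$-approximate greedy hierarchy} if, for
every $\theta\ge0$, some prefix of the sequence consists of merges of loss at
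most $c\theta$ and leaves no pair of loss at most $\theta$.
\end{definition}

Equivalently, the $i$th merge has loss at most $c\max_{j\le i}\mu_j$, where
$\mu_j$ is the smallest loss available just before the $j$th merge. In
particular, the first merge is a $c$-approximate closest pair.

\subsection{Orthogonal Vectors Hypothesis}
Given two sets $U,V\subseteq\{0,1\}^m$ of at most $n$ vectors each, the
orthogonal vectors problem asks whether $\langle u,v\rangle=0$ for some $u\in U$
and $v\in V$. The \emph{Orthogonal Vectors Hypothesis} (OVH) states that no
randomized algorithm solves it in time $n^{2-\delta}\poly(m)$, for any
$\delta>0$. OVH follows from SETH for randomized algorithms~\cite{Wil05}.

\section{Euclidean Approximation of Mutual Information Loss}

\subsection{Comparison with Ward's Cost}
Since $D_{\mathrm{JS}}$ is a squared Hilbertian distance, it has an associated
Ward's cost. We normalize it as
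\[
\ward(x,y)=\frac{4|x||y|}{|x|+|y|}\,\js{P_x}{P_y},
\]
so that $\ward(x,y)=\mil(x,y)$ whenever $|x|=|y|$. For unequal weights the loss
can exceed Ward's cost by an arbitrarily large factor. Lemma~\ref{lem:ward}
shows that it cannot be much smaller.

\begin{lemma}[Proof in Appendix~\ref{app:ward}]\label{lem:ward}
All clusters $x,y$ satisfy $\ward(x,y)\le(\ln4)\mil(x,y)$. If their weights are
within a factor $\gamma\ge1$ of each other, then also
$\mil(x,y)\le\gamma\ward(x,y)$.
\end{lemma}

\subsection{A Feature Map with Relative Error}
The discretized feature map of~\cite{CEFM19} is analyzed there with additive
error. Losses can be very small, so we need relative error. The same kind of
discretization provides it.

\begin{lemma}[Proof in Appendix~\ref{app:map}]\label{lem:map}
For every fixed $\gamma>1$ there is a map $\Psi$ from distributions on $d$
labels to $\bR^{O(d)}$, computable in time $O(d)$, such that for all $P$ and $Q$,
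\[
2\js{P}{Q}\le\|\Psi(P)-\Psi(Q)\|_2^2\le2\gamma\js{P}{Q}.
\]
\end{lemma}

We write $D(x,y)=\|\Psi(P_x)-\Psi(P_y)\|_2^2$. Hashing a cluster $x$ means
hashing the vector $\Psi(P_x)$.

\section{Greedy Merging via Locality-Sensitive Hashing}

In this section, we first treat a single threshold $\theta>0$. Call a pair
\emph{cheap} if its loss is at most $c\theta$. The goal is to merge cheap pairs
until no pair of loss at most $\theta$ remains. We then repeat this for a
geometric sequence of thresholds.

\subsection{Charging False Positives to Far Pairs}
Fix $\eta\in(0,1)$, and put
\[
\gamma=1+\eta,\qquad t=\lceil\gamma/\eta\rceil,\qquad
\kappa=\frac{c}{\gamma^5\ln4},\qquad w_i=\gamma^i,\qquad
s_i=\frac{\theta}{2w_i}.
\]
We assume that $\kappa>1$, which holds for small $\eta$ when $c>\ln4$. A cluster
$x$ has \emph{class} $i$ if $w_i\le|x|<w_{i+1}$. We write $j\ll i$ if
$w_j\le\eta w_i$. Clusters $x$ and $y$ of classes $j$ and $i$ are
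\begin{equation}\label{eq:nearfar}
\text{\emph{near} if } D(x,y)\le\gamma(\ln4)(s_i+s_j),\qquad
\text{\emph{far} if } D(x,y)>c\gamma^{-4}(s_i+s_j).
\end{equation}
The ratio of these two bounds is $\kappa$. Thus LSH makes near pairs collide and
limits the collisions of far pairs. The difficulty lies in the pairs that are
neither far nor cheap.

A \emph{group} is a set of $t$ clusters of one class that contains no cheap
pair. The next lemma shows that comparing against a group always turns up a far
pair, to which the work can be charged.

\begin{lemma}[Proof in Appendix~\ref{app:groups}]\label{lem:groups}
The following statements hold.
\begin{enumerate}
\item Every pair of loss at most $\theta$ is near.
\item If $A$ and $B$ are groups, not necessarily disjoint, then $A\times B$
contains a far pair.
\item If $A$ is a group of class $j$ and $y$ is any cluster of a class $i$ with
$j\ll i$, then some $x\in A$ is far from $y$.
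\end{enumerate}
\end{lemma}

\subsection{Sweeping the Weight Classes}
Algorithm~\ref{alg:sweep} visits the classes from light to heavy. For each pair
of classes $j\le i$ it uses $L$ \emph{batches} of $T=\lceil3/p_1\rceil$
independent hash functions, drawn from Lemma~\ref{lem:lsh} with the radii
in~\eqref{eq:nearfar}. We call them the batches of $(j,i)$. A cluster is
\emph{live} until it is merged. Within each bucket, the clusters of class $j$
are stored in \emph{blocks}, all but at most one of which are groups. A block
keeps its members even after they cease to be live.

\begin{algorithm}[t]
\caption{Sweep at threshold $\theta$}\label{alg:sweep}
For $i=0,1,\dots,\lfloor\log_\gamma N\rfloor$, perform the following three steps.
\begin{enumerate}
\item \textbf{Absorb.} For each live cluster $y$ of class $i$, search for a
partner as follows. For each $j\ll i$ and each batch of $(j,i)$, read the blocks
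in the buckets of $y$ one at a time. Abandon the batch once more than $10T$
clusters far from $y$ have been read, counted with repetition. If a live $x$
with $\mil(x,y)\le c\theta$ is read, end the search and merge $x$ with $y$. If
$x+y$ still has class $i$, start a new search for $x+y$.

\item \textbf{Store.} Let $S_i$ be the set of live clusters of class $i$ at this
moment. Draw the batches of $(i,i')$ for all classes $i'\ge i$. For each of their
functions, hash $S_i$ and treat each bucket as follows.
\begin{enumerate}
\item While the bucket has at least $t$ live clusters outside its blocks, take
$t$ of them. If they contain a cheap pair, merge that pair. Otherwise make them
a block.
\item The live clusters left over, if any, form one \emph{short} block.
\end{enumerate}

\item \textbf{Compare.} For each $j\le i$ with $j\not\ll i$ and each batch of
$(j,i)$, give every cluster of $S_i$ a counter equal to $0$. Call it
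\emph{active} while it is live and its counter is at most $10T$. For each
function of the batch, each bucket, and each block $A$ of class $j$ in the
bucket, repeat the following until every active cluster hashed to the bucket is
marked for $A$.
\begin{enumerate}
\item Let $B$ consist of $t$ active clusters of the bucket that are not marked
for $A$, or of all such clusters if there are fewer than $t$.
\item If $B\times(A\cup B)$ contains a cheap pair of distinct live clusters,
merge one such pair.
\item Otherwise, mark all of $B$ for $A$, and add $1$ to the counter of each
$y\in B$ that is far from some member of $A$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The order of the steps matters. A cluster may absorb a long chain of much
lighter clusters without leaving its class, so Step~1 needs a bound for each
single search. Part~3 of Lemma~\ref{lem:groups} supplies it. For comparable
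weights only the amortized bound of part~2 is available, but every merge in
Steps~2 and~3 produces a cluster of a later class. Hence no class is visited
twice, and a light cluster never has to search among heavier ones.

\begin{proposition}[Proof in Appendix~\ref{app:sweep}]\label{prop:sweep}
Let $\cU$ be a nonempty finite set of count vectors, fixed in advance, and let
$\delta\in(0,1)$. For a suitable $L=O(\log(N|\cU|/\delta))$,
Algorithm~\ref{alg:sweep} on at most $n$ clusters merges only cheap pairs and
runs in time $O(dL\,n^{1+1/\kappa+o(1)}\log^2N)$. With probability at least
$1-\delta$, no two surviving clusters with vectors in $\cU$ have loss at most
$\theta$.
\end{proposition}

For the closest pair, $\cU$ is the set of input vectors. For the hierarchy, the
merged clusters depend on the hash functions, and we let $\cU$ contain every
possible count vector.

\begin{theorem}[Proof in Appendix~\ref{app:upper}]\label{thm:upper}
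Fix $c>\ln4$ and $\epsilon>0$. There are randomized algorithms that, with
probability at least $1-1/N$, compute
\begin{enumerate}
\item a $c$-approximate closest pair in time
$O(d\,n^{1+(\ln4)/c+\epsilon}\log^4N)$;
\item a $c$-approximate greedy hierarchy in time
$O(d^2\,n^{1+(\ln4)/c+\epsilon}\log^4N)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
Worst-case analyses of greedy merging, such as that of~\cite{KT19}, show that
any $m$ clusters contain a pair of loss at most $b(m)$, for a nonincreasing
function $b$, and then sum over $m$. In a $c$-approximate greedy hierarchy, the
merge made when $m$ clusters remain has loss at most $c\,b(m)$. Such bounds
therefore carry over with a factor $c$. Definition~\ref{def:hierarchy} is,
however, weaker than the stepwise notion used for Euclidean linkages
in~\cite{ACH19,BDF24}, which compares the $i$th merge with $\mu_i$ and not with
$\max_{j\le i}\mu_j$. We do not obtain that notion beyond the first merge. The
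lower bound below applies to both.

\section{Lower Bounds}

\subsection{Closest Pair below $\ln4$}
The constant has a simple source. Take a heavy cluster that is uniform on many
labels, and light clusters that have count $1$ on all but $M$ of these labels.
Merging a light cluster into the heavy one loses at most $M$. Merging two light
clusters whose missing labels are disjoint loses $2M\ln2=M\ln4$. Light clusters
can thus surround a heavy one without offering any merge among themselves within
a factor below $\ln4$. Meanwhile, a single label that is present in a light
cluster and absent from a heavy one adds about the logarithm of their weight
ratio to the loss. This lets us encode orthogonality.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
Assume OVH, and fix $1\le c<\ln4$ and $\delta>0$. No randomized algorithm finds
a $c$-approximate closest pair under $\mil$ in time
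$n^{2-\delta}\poly(d,\log N)$. The same holds for a $c$-approximate greedy
hierarchy.
\end{theorem}

When the orthogonal vectors instance has dimension $O(\log n)$, the reduction
produces $d=O(\log n)$ labels and $N=\poly(n)$ samples. The hardness therefore
does not come from extreme precision.

\subsection{Nearest Neighbor Search at Every Constant Factor}
If a pair of light clusters is not an admissible answer, the factor $\ln4$ is no
longer a barrier for the reduction.

\begin{theorem}[Proof in Appendix~\ref{app:nn}]\label{thm:nn}
Fix any $c>1$ and $\delta>0$.
\begin{enumerate}
\item Under OVH, no algorithm finds a $c$-approximate bichromatic closest pair
under $\mil$ in time $n^{2-\delta}\poly(d,\log N)$. Moreover, no data structure
with preprocessing time $\poly(n,d,\log N)$ answers $c$-approximate nearest
neighbor queries of weight at most $N$ in time $n^{1-\delta}\poly(d,\log N)$.
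\item Unconditionally, for all $p_1>p_2$ there are $d$, $N$ and $r$ such that
$\mil$ has no $(r,cr,p_1,p_2)$-sensitive family, symmetric or asymmetric, on the
clusters with $d$ labels and weight at most $N$.
\end{enumerate}
\end{theorem}

\section{Conclusion}
We have shown that, assuming OVH, greedy merging under mutual information loss
has a sharp approximation threshold at $\ln4$. Above it, the closest pair and
the whole hierarchy can be approximated in truly subquadratic time, with an
exponent that tends to $1$ as the factor grows. Below it, the first merge
already needs essentially quadratic time. The algorithm exists even though
nearest neighbor search for the same loss is hard at every constant factor. We
leave open the boundary case $c=\ln4$, the best exponent above it, and the
stepwise notion of approximation for the full hierarchy.

\begin{thebibliography}{99}

\bibitem{ACH19} A.~Abboud, V.~Cohen-Addad, and H.~Houdrouge. Subquadratic
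high-dimensional hierarchical clustering. In \emph{NeurIPS}, 2019.

\bibitem{AKM16} A.~Abdullah, R.~Kumar, A.~McGregor, S.~Vassilvitskii, and
S.~Venkatasubramanian. Sketching, embedding, and dimensionality reduction for
information spaces. In \emph{AISTATS}, 2016. arXiv:1503.05225.

\bibitem{AV15} A.~Abdullah and S.~Venkatasubramanian. A directed isoperimetric
inequality with application to Bregman near neighbor lower bounds. In
\emph{STOC}, 2015. arXiv:1404.1191.

\bibitem{AI06} A.~Andoni and P.~Indyk. Near-optimal hashing algorithms for
approximate nearest neighbor in high dimensions. In \emph{FOCS}, 2006.

\bibitem{BM98} L.~D. Baker and A.~K. McCallum. Distributional clustering of
words for text classification. In \emph{SIGIR}, 1998.

\bibitem{BCE19} M.~Bateni, L.~Chen, H.~Esfandiari, T.~Fu, V.~S. Mirrokni, and
A.~Rostamizadeh. Categorical feature compression via submodular optimization. In
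\emph{ICML}, 2019. arXiv:1904.13389.

\bibitem{BDF24} M.~Bateni, L.~Dhulipala, W.~Fletcher, K.~N. Gowda, D.~E.
Hershkowitz, R.~Jayaram, and J.~{\L}\k{a}cki. Efficient centroid-linkage
clustering. In \emph{NeurIPS}, 2024. arXiv:2406.05066.

\bibitem{CM08} K.~Chaudhuri and A.~McGregor. Finding metric structure in
information theoretic clustering. In \emph{COLT}, 2008.

\bibitem{CEFM19} L.~Chen, H.~Esfandiari, T.~Fu, and V.~S. Mirrokni.
Locality-sensitive hashing for $f$-divergences: Mutual information loss and
beyond. In \emph{NeurIPS}, 2019. arXiv:1910.12414.

\bibitem{CL18} F.~Cicalese and E.~Laber. Information theoretical clustering is
hard to approximate. arXiv:1812.07075, 2018.

\bibitem{DKL19} R.~David, Karthik C.~S., and B.~Laekhanukit. On the complexity
of closest pair via polar-pair of point-sets. \emph{SIAM Journal on Discrete
Mathematics}, 2019.

\bibitem{FT04} B.~Fuglede and F.~Tops{\o}e. Jensen-Shannon divergence and
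Hilbert space embedding. In \emph{ISIT}, 2004.

\bibitem{IM98} P.~Indyk and R.~Motwani. Approximate nearest neighbors: Towards
removing the curse of dimensionality. In \emph{STOC}, 1998.

\bibitem{KM20} Karthik C.~S. and P.~Manurangsi. On closest pair in Euclidean
metric: Monochromatic is as hard as bichromatic. \emph{Combinatorica}, 2020.

\bibitem{KT19} A.~Kartowsky and I.~Tal. Greedy-merge degrading has optimal
power-law. \emph{IEEE Transactions on Information Theory}, 2019.

\bibitem{Ran55} R.~A. Rankin. The closest packing of spherical caps in $n$
dimensions. \emph{Proceedings of the Glasgow Mathematical Association}, 1955.

\bibitem{Raz92} A.~A. Razborov. On the distributional complexity of
disjointness. \emph{Theoretical Computer Science}, 1992.

\bibitem{Rub18} A.~Rubinstein. Hardness of approximate nearest neighbor search.
In \emph{STOC}, 2018.

\bibitem{ST99} N.~Slonim and N.~Tishby. Agglomerative information bottleneck. In
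\emph{NIPS}, 1999.

\bibitem{VZ12} A.~Vedaldi and A.~Zisserman. Efficient additive kernels via
explicit feature maps. \emph{IEEE Transactions on Pattern Analysis and Machine
Intelligence}, 2012.

\bibitem{Wil05} R.~Williams. A new algorithm for optimal 2-constraint
satisfaction and its implications. \emph{Theoretical Computer Science}, 2005.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:ward}}\label{app:ward}
Let $a,b\ge0$, $\lambda\in(0,1)$ and $m=\lambda a+(1-\lambda)b$. We combine the
two identities
\[
a\ln a=\int_0^\infty\Big(\frac{a}{1+s}-1+\frac{s}{a+s}\Big)ds,\qquad
\frac{\lambda}{a+s}+\frac{1-\lambda}{b+s}-\frac1{m+s}
=\frac{\lambda(1-\lambda)(a-b)^2}{(a+s)(b+s)(m+s)}.
\]
The affine terms cancel, and we obtain
$\lambda a\ln a+(1-\lambda)b\ln b-m\ln m=\lambda(1-\lambda)G(a,b,m)$, where
\[
G(a,b,m)=\int_0^\infty\frac{(a-b)^2\,s}{(a+s)(b+s)(m+s)}\,ds.
\]
Take $\lambda=|x|/(|x|+|y|)$, $a_\ell=P_x(\ell)$, $b_\ell=P_y(\ell)$ and
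$W=|x||y|/(|x|+|y|)$. Summing over the labels gives
\[
\mil(x,y)=W\sum_\ell G\big(a_\ell,b_\ell,\lambda a_\ell+(1-\lambda)b_\ell\big),
\qquad
\ward(x,y)=W\sum_\ell G\Big(a_\ell,b_\ell,\frac{a_\ell+b_\ell}2\Big).
\]
It suffices to compare the sums term by term. Terms with $a=b$ vanish, and $G$
is symmetric in $a$ and $b$, so assume $a<b$.

For the first claim, note that $G$ is decreasing in $m$ and that $m\le b$. It is
thus enough to show $G(a,b,\frac{a+b}2)\le(\ln4)\,G(a,b,b)$. Substitute
$a+s=(b-a)v$, and put
\[
f(v)=\max\Big\{0,\,1-\frac{a}{(b-a)v}\Big\},\qquad g(v)=\frac{v+1}{v+1/2}.
\]
If $Z$ has probability density $(1+v)^{-2}$ on $(0,\infty)$, the substitution
yields
\[
G(a,b,b)=(b-a)\,\bE f(Z),\qquad
G\Big(a,b,\frac{a+b}2\Big)=(b-a)\,\bE[f(Z)g(Z)].
\]
Both functions are bounded, $f$ is nondecreasing, and $g$ is decreasing.
Chebyshev's association inequality gives $\bE[f(Z)g(Z)]\le\bE f(Z)\,\bE g(Z)$.
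The claim follows because
\[
\bE g(Z)=\int_0^\infty\frac{dv}{(v+1)(v+1/2)}=\ln4.
\]

For the second claim, the hypothesis gives
$\min\{\lambda,1-\lambda\}\ge1/(2\gamma)$. Hence
$m+s\ge(\frac{a+b}2+s)/\gamma$ for all $s\ge0$, and so
$G(a,b,m)\le\gamma\,G(a,b,\frac{a+b}2)$. \qed

\section{Proof of Lemma~\ref{lem:map}}\label{app:map}
Let $\rho(\omega)=2\sech(\pi\omega)/(1+4\omega^2)$. We use the known
representation~\cite{VZ12,CEFM19}
\[
k(a,b)=2\sqrt{ab}\int_0^\infty\cos\big(\omega\ln(a/b)\big)\rho(\omega)\,d\omega
\qquad(a,b>0).
\]
Taking $a=b$ shows that $\int_0^\infty\rho=\ln2$. By~\eqref{eq:krein},
$2\js{P}{Q}=\sum_\ell J(P(\ell),Q(\ell))$, where
\[
J(a,b)=(a+b)\ln2-k(a,b)=\int_0^\infty F(\omega)\rho(\omega)\,d\omega,\qquad
F(\omega)=\big|a^{1/2+\mathrm{i}\omega}-b^{1/2+\mathrm{i}\omega}\big|^2.
\]
With the convention $0^{1/2+\mathrm{i}\omega}=0$, this also holds when $ab=0$,
and in that case $F$ is constant.

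For $a,b>0$ and $z=\ln(a/b)$ we have $F(\omega)=a+b-2\sqrt{ab}\cos(\omega z)$.
Thus $F(\omega)\ge F(0)$, and in all cases
\begin{equation}\label{eq:hellinger}
J(a,b)\ge(\ln2)F(0)=(\ln2)(\sqrt a-\sqrt b)^2.
\end{equation}
Moreover, $F(0)=4\sqrt{ab}\sinh^2(z/4)\ge\sqrt{ab}\,z^2/4$. Therefore
$|F'(\omega)|\le2\sqrt{ab}\,z^2\omega\le8\omega F(0)$.

For an integer $K$, let $\hat\omega=\min\{K,\lfloor K\omega\rfloor/K\}$.
Integrating the bound on $F'$ and using~\eqref{eq:hellinger}, we get
\[
\Big|J(a,b)-\int_0^\infty F(\hat\omega)\rho(\omega)\,d\omega\Big|
\le e_K\,J(a,b),\qquad
e_K=\frac4{\ln2}\int_0^\infty(\omega^2-\hat\omega^2)\rho(\omega)\,d\omega.
\]
The number $e_K$ does not depend on $a$ or $b$, and it tends to $0$ by dominated
convergence. Fix $K$ with $e_K<1$ and $(1+e_K)/(1-e_K)\le\gamma$. The function
$\hat\omega$ takes finitely many values $\nu$. Let $\rho_\nu$ be the integral of
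$\rho$ over $\{\omega:\hat\omega=\nu\}$, and define
\[
\Psi(P)=\Big(\sqrt{\rho_\nu/(1-e_K)}\;P(\ell)^{1/2+\mathrm{i}\nu}\Big)_{\ell,\nu}.
\]
Identifying $\mathbb{C}$ with $\bR^2$ and summing over $\ell$ proves the lemma.
\qed

\section{Proof of Lemma~\ref{lem:groups}}\label{app:groups}
By Lemma~\ref{lem:map} and the definition of Ward's cost,
\begin{equation}\label{eq:Dward}
\frac{\ward(x,y)}2\Big(\frac1{|x|}+\frac1{|y|}\Big)\le D(x,y)\le
\gamma\,\frac{\ward(x,y)}2\Big(\frac1{|x|}+\frac1{|y|}\Big).
\end{equation}
Let $x$ and $y$ have classes $j$ and $i$, with $\mil(x,y)\le\theta$.
Lemma~\ref{lem:ward} gives $\ward(x,y)\le\theta\ln4$. Since $|x|\ge w_j$ and
$|y|\ge w_i$, we get $D(x,y)\le\gamma(\ln4)(s_i+s_j)$. This is part~1.

For a set $A$ of clusters, let $\bar A$ be the unweighted mean of the vectors
$\Psi(P_x)$, $x\in A$, and let
\[
\var(A)=\frac1{|A|}\sum_{x\in A}\|\Psi(P_x)-\bar A\|_2^2
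=\frac1{2|A|^2}\sum_{x,x'\in A}D(x,x').
\]
Suppose that $A$ is a group of class $j$. Distinct $x,x'\in A$ have weights
within a factor $\gamma$ of each other, so Lemma~\ref{lem:ward} gives
$\ward(x,x')>c\theta/\gamma$. Both weights are below $\gamma w_j$,
so~\eqref{eq:Dward} gives $D(x,x')>2cs_j/\gamma^2$. As $1-1/t\ge1/\gamma$, it
follows that
\[
\var(A)>(1-1/t)\,cs_j/\gamma^2\ge cs_j/\gamma^3.
\]
For any two sets $A$ and $B$,
\[
\frac1{|A||B|}\sum_{x\in A,\,y\in B}D(x,y)
=\var(A)+\var(B)+\|\bar A-\bar B\|_2^2.
\]
If $B$ is a group of class $i$, the right-hand side exceeds
$c(s_i+s_j)/\gamma^3$, so some pair is far. This is part~2. If $B=\{y\}$, the
right-hand side exceeds $cs_j/\gamma^3$. When $j\ll i$ we have
$s_i\le\eta s_j$, and hence $cs_j/\gamma^3\ge c(s_i+s_j)/\gamma^4$. This is
part~3. \qed

\section{Proof of Proposition~\ref{prop:sweep}}\label{app:sweep}
The algorithm evaluates the loss of a pair before merging it, so it merges only
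cheap pairs. We refer to the iteration for class $i$ as stage $i$.

\paragraph{Classes of new clusters.}
Every merge in stage $i$ involves a cluster of class $i$, so its result has class
at least $i$. In Steps~2 and~3, the other cluster has weight more than
$\eta w_i$. The result then has weight more than $\gamma w_i$, and its class
exceeds $i$. Hence no cluster of class $i$ is created after $S_i$ is defined. In
particular, a cluster of class $i$ that survives the sweep belongs to $S_i$, and
it lies in a block for every function drawn in stage $i$.

\paragraph{Good batches.}
Let $j\le i$, let $x\in S_j$, and let $y\in\cU$ be a vector of class $i$ that is
near $x$. Call a batch of $(j,i)$ \emph{good} for $(x,y)$ if
\begin{itemize}
\item[(a)] $x$ and $y$ collide under some function of the batch, and
\item[(b)] there are at most $10T$ pairs $(h,x')$ such that $h$ is in the batch,
$x'\in S_j$ is far from $y$, and $x'$ collides with $y$ under $h$.
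\end{itemize}
Condition on everything that happens before the batches of $(j,i)$ are drawn.
This fixes $S_j$. Property~(a) fails with probability at most
$(1-p_1)^T\le e^{-3}$. The expected number of pairs in~(b) is at most
$T|S_j|/n\le T$, so~(b) fails with probability at most $1/10$. The batches are
independent, so the probability that none is good for $(x,y)$ is at most
$5^{-L}$.

There are $O(n|\cU|\log^2N)$ choices of $(j,i,x,y)$, and $n\le N$. For a suitable
$L=O(\log(N|\cU|/\delta))$, all of them have a good batch with probability at
least $1-\delta$. This event covers every $y\in\cU$, so it also applies to
clusters that the algorithm builds after seeing the hash functions.

\paragraph{Correctness.}
Assume this event. Suppose that distinct survivors $x$ and $y$, with vectors in
$\cU$ and classes $j\le i$, have loss at most $\theta$. The pair is cheap, and it
is near by part~1 of Lemma~\ref{lem:groups}. Fix a good batch for it.

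If $j\ll i$, consider the search made for $y$ in Step~1 of stage $i$. It found no
partner, because $y$ survived. By~(b) it did not abandon the good batch. By~(a)
it therefore read $x$, which was a live cheap partner. This is a contradiction.

If $j\not\ll i$, consider the good batch in Step~3 of stage $i$. Each increment
of the counter of $y$ corresponds to a different pair $(h,x')$ in~(b), so $y$
stays active throughout the batch. By~(a), $y$ is eventually marked for a block
that contains $x$. At that moment $(y,x)$ was a cheap pair of live clusters in
$B\times A$, so the algorithm would have merged a pair instead of marking. This
is again a contradiction.

\paragraph{Running time.}
The following bounds hold for every outcome of the hash functions. Recall that
$t$ is a constant. One evaluation of $\mil$, of $D$, or of a hash function,
including the dictionary operation, takes time $d\,n^{o(1)}$. There are fewer
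than $n$ merges, so the iterations of Steps~2 and~3 that end in a merge use
$O(n)$ evaluations in total.

In Step~1, at most one search is made for each cluster that ever exists, so there
are at most $2n$ searches. In one batch a search reads at most $T$ short blocks.
Every other block is a group, and it contains a cluster far from $y$ by part~3 of
Lemma~\ref{lem:groups}. So at most $10T+1$ groups are read in the batch. Step~1
thus uses $O(nLT\log N)$ evaluations over the whole sweep.

In Step~2, each function hashes at most $n$ clusters and creates at most $n$
blocks. This uses $O(n)$ evaluations per function.

In Step~3, fix a batch and consider the iterations that end in marking. They are
of three kinds.
\begin{itemize}
\item The block $A$ is short. A bucket has at most one short block, and each such
iteration marks a new cluster for it. There are at most $nT$ such iterations.
\item The set $B$ has fewer than $t$ members. This happens at most once per
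block, so at most $nT$ times.
\item Both sets have $t$ members. Then $A$ is a group by construction, and $B$ is
a group because its members are live and no merge took place. By part~2 of
Lemma~\ref{lem:groups}, some counter increases. No counter exceeds $10T+1$, so
there are at most $n(10T+1)$ such iterations.
\end{itemize}
To form the sets $B$, keep the clusters of each bucket in a linked list, traverse
it once per block, and unlink a cluster when it is first found inactive. Apart
from a constant per iteration, this costs $O(n)$ per function. Hence Step~3 uses
$O(nT)$ evaluations per batch.

There are $O(L\log^2N)$ batches, and $T\le n^{1/\kappa+o(1)}$. This gives the
stated running time. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first bound the range of the losses. Every loss is at most $N\ln2<N$. If
$\mil(x,y)>0$, then $P_x$ and $P_y$ differ in some coordinate by at least
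$1/(|x||y|)\ge N^{-2}$. By~\eqref{eq:hellinger},
$2\js{P_x}{P_y}\ge(\ln2)/(4N^4)$. Since the weights are at least $1$, we have
$\ward(x,y)\ge2\js{P_x}{P_y}$. Lemma~\ref{lem:ward} then shows that every
positive loss is at least $1/(8N^4)$.

Choose $\eta$ so that $\gamma^6(\ln4)/c<\min\{1,(\ln4)/c+\epsilon/2\}$. We run
Algorithm~\ref{alg:sweep} with $c/\gamma$ in place of $c$, so that
$1/\kappa=\gamma^6(\ln4)/c$. Let $\theta_r=\gamma^r/(8cN^4)$, and let
$r^*=O(\log N)$ be the first index with $\theta_{r^*}\ge N$. We sweep at
$\theta_0,\dots,\theta_{r^*}$ in turn. Each sweep starts from the survivors of
the previous one and uses fresh randomness, with $\delta=1/(N(r^*+1))$. Merges in
the first sweep have loss less than $1/(8N^4)$, and hence loss $0$. For $r\ge1$,
all merges up to the end of sweep $r$ have loss at most
$c\theta_r/\gamma=c\theta_{r-1}$.

For part~1, let $\cU$ be the set of input vectors, so that $L=O(\log N)$. We stop
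at the first merge and output its pair. With probability at least $1-1/N$, every
sweep $r$ that ends without a merge certifies that the minimum loss exceeds
$\theta_r$. In that case a merge occurs by sweep $r^*$. If it occurs in sweep
$0$, its loss is $0$. If it occurs in sweep $r\ge1$, its loss is at most
$c\theta_{r-1}$, which is less than $c$ times the minimum.

For part~2, let $\cU$ be the set of all count vectors of weight at most $N$. Then
$|\cU|\le(N+1)^d$ and $L=O(d\log N)$. With probability at least $1-1/N$, each
sweep $r$ leaves no pair of loss at most $\theta_r$. In particular, a single
cluster remains at the end. To verify Definition~\ref{def:hierarchy}, take the
prefix ending with sweep $0$ if $\theta\le\theta_0$, the prefix ending with sweep
$r$ if $\theta_{r-1}<\theta\le\theta_r$, and the whole sequence if
$\theta>\theta_{r^*}$.

In both parts, the running time is $r^*+1$ times the bound of
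Proposition~\ref{prop:sweep}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $U,V\subseteq\{0,1\}^m$ be an orthogonal vectors instance. The construction
has integer parameters $M\ge0$, $q\ge2$ and $R\ge1$, and it uses a word
$\sigma(u)\in[q]^M$ for each $u\in U$. The label set is the disjoint union of the
\emph{test labels} $[m]\times\{0,1,2\}$ and the \emph{padding labels}
$[M]\times[q]$.
\begin{itemize}
\item For $u\in U$, the light cluster $x_u$ has count $1$ on the test label
$(\ell,u_\ell)$ for each $\ell\in[m]$. It also has count $1$ on each padding
label $(a,b)$ with $b\ne\sigma(u)_a$.
\item For $v\in V$, the heavy cluster $y_v$ has count $R$ on the test labels
$(\ell,0)$ and $(\ell,1+v_\ell)$ for each $\ell\in[m]$. It also has count $R$ on
every padding label.
\end{itemize}
All other counts are $0$. The support of a light cluster has size $S=m+M(q-1)$,
and that of a heavy cluster has size $S+m+M$. Exactly $\langle u,v\rangle$ labels
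of $x_u$ lie outside the support of $y_v$.

The function $k$ is homogeneous of degree one, with $k(a,0)=0$ and
$k(a,a)=a\ln4$. By~\eqref{eq:krein},
\[
\mil(x_u,y_v)=k\big(S,R(S+m+M)\big)-k(S,RS)+\langle u,v\rangle\,k(1,R).
\]
For $b\ge RS$ we have $0\le\partial_bk(S,b)=\ln(1+S/b)\le1/R$. So the difference
of the first two terms lies in $[0,m+M]$. Also $k(1,R)\ge\ln(1+R)$. Therefore
\begin{equation}\label{eq:gap}
\mil(x_u,y_v)\le m+M\ \text{ if }\langle u,v\rangle=0,\qquad
\mil(x_u,y_v)>\ln R\ \text{ otherwise.}
\end{equation}
Next, consider two clusters whose supports have equal size and whose nonzero
counts all equal $a$. If $z$ labels of the first lie outside the support of the
second, then~\eqref{eq:krein} shows that their loss is $az\ln4$. Hence distinct
heavy clusters have loss at least $R\ln4$. Likewise, $\mil(x_u,x_{u'})$ is at
least $\ln4$ times the Hamming distance between $\sigma(u)$ and $\sigma(u')$.

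Since $c<\ln4$, we can fix $\xi\in(0,1)$ with $c(1+\xi)<(1-\xi)\ln4$. Set
\[
q=\lceil2/\xi\rceil,\qquad
M=\big\lceil\max\{m/\xi,\ 8\xi^{-2}\ln n\}\big\rceil,\qquad R=4^M,
\]
and choose the words $\sigma(u)$ independently and uniformly. By Hoeffding's
inequality, two words agree in more than $\xi M$ positions with probability at
most $e^{-\xi^2M/2}\le n^{-4}$. So with probability at least $1-n^{-2}$, all
Hamming distances are at least $(1-\xi)M$.

In that case, a pair $(x_u,y_v)$ with $\langle u,v\rangle=0$ has loss at most
$(1+\xi)M$. Every other pair of clusters has loss at least
$(1-\xi)M\ln4>c(1+\xi)M$. If an orthogonal pair exists, every $c$-approximate
closest pair is thus of the form $(x_u,y_v)$ with $\langle u,v\rangle=0$, which
we can check directly.

The instance has at most $2n$ clusters, and both $d$ and $\log N$ are
$O(m+\log n)$. It is built in time $n\poly(m,\log n)$. An algorithm running in
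time $n^{2-\delta}\poly(d,\log N)$ would therefore refute OVH. The claim for
hierarchies follows by looking at the first merge. \qed

\section{Proof of Theorem~\ref{thm:nn}}\label{app:nn}
We use the construction of Appendix~\ref{app:lower} with $M=0$ and
$R=\lceil e^{cm}\rceil$. Then $d=3m$ and $\log N=O(m+\log n)$. The cluster $x_u$
depends only on $u$, and $y_v$ depends only on $v$. By~\eqref{eq:gap}, the loss
$\mil(x_u,y_v)$ is at most $m$ if $\langle u,v\rangle=0$, and it exceeds $cm$
otherwise. This proves the bichromatic claim.

Suppose that a data structure has preprocessing time $n^a\poly(d,\log N)$, where
$a\ge1$, and the query time stated in the theorem. We may assume $\delta\le1$.
Split the heavy clusters into parts of size about $n^{1/(2a)}$. Preprocess each
part, query it with every light cluster, and test each answer for orthogonality.
If an orthogonal pair $(u,v)$ exists, a correct answer to the query $x_u$ in the
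part containing $y_v$ reveals one. The total time is
$(n^{3/2}+n^{2-\delta/(2a)})\poly(m,\log n)$, which contradicts OVH.

For part~2, take $r=m$ and $N=2mR$, and suppose that an
$(r,cr,p_1,p_2)$-sensitive family exists. Let Alice hold $u$ and Bob hold $v$.
With public randomness they draw $O((p_1-p_2)^{-2})$ hash functions, or pairs of
functions in the asymmetric case, and apply them to $x_u$ and $y_v$. They compare
the hash values by random fingerprints and threshold the fraction of collisions
at $(p_1+p_2)/2$. This decides whether $\langle u,v\rangle=0$ with error at most
$1/3$, using a number of bits that depends only on $p_1-p_2$. Set disjointness on
$m$ elements requires $\Omega(m)$ bits of randomized
communication~\cite{Raz92}, so we reach a contradiction for large $m$. \qed

\end{document}
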